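\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\ii}{\mathrm{i}}

\title{Phaseless polynomial interpolation in polynomial time with an asymptotically optimal number of evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
Every complex polynomial of degree at most $n$ can be recovered exactly, up to a phase, from $2n+o(n)$ adaptive evaluations of its modulus, by a deterministic algorithm of polynomial cost. At least $2n+2$ evaluations are necessary, and fixed nodes require about $4n$. For real polynomials, the least number of evaluations that permits polynomial cost is exactly $n+2$.
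\end{abstract}

\section{Introduction}

A polynomial $p$ of degree at most $n$ is easily computed from $n+1$ of its values. In phase retrieval only the moduli $|p(x)|$ can be observed, and the aim is to find $p$ up to a factor of modulus one. Two resources then compete: the number of evaluations, and the work needed to turn them into coefficients.

Przyby{\l}ek and Siedlecki \cite{PS19} studied this trade-off in the real number model. Their main theorem recovers a complex polynomial in polynomial time from $(2n+1)^2$ evaluations. For real polynomials they used $2n+1$ evaluations and polynomial time, or $n+2$ adaptive evaluations and exponential time. They asked, over both fields, for the least number of evaluations compatible with polynomial time. Their sequel \cite{PS26} treats rational coefficients on a Turing machine. It reaches $2n-k$ evaluations for every fixed $k$, and shows that $2n$ fixed nodes never suffice. It also states an NP-completeness result, which concerns nodes given in the input rather than chosen by the algorithm.

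In the complex case, the best earlier count known to us is $4n$. Bodmann and Hammen \cite{BH}, building on Jaming \cite{Jam}, found $4n$ fixed nodes that determine every polynomial. Philipp \cite{Phi} gave an explicit algorithm using $4n$ moduli of values of $p$ and $p'$. Without adaption there is little room for improvement: by Heinosaari, Mazzarella and Wolf \cite{HMW}, even arbitrary fixed linear functionals must number at least $4n-O(\log n)$.

We show that adaption halves this count while keeping the cost polynomial. Our main result, Theorem~\ref{t:main}, recovers every complex polynomial exactly from $2n+o(n)$ evaluations in $O(n^3\log^2 n)$ steps. This is asymptotically optimal, since $2n+2$ evaluations are necessary at any cost. For real polynomials we attain the exact minimum $n+2$ in $O(n^2)$ steps. Thus the question of \cite{PS19} is answered exactly over $\R$ and up to a lower-order term over $\C$. For coefficients in $\Q$ and $\Q(\ii)$ we also obtain polynomial time on a Turing machine, with $n+2$ and $2n+2$ evaluations respectively.

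The main tool is that an unknown divisor of a known polynomial of degree $D$ can be computed from $o(D)$ of its values, without finding any roots. For comparison, the classical method for the analogous problem over the integers needs a residue a quarter as long as the known multiple \cite{CHN}. We first construct a differential equation for the divisor. For this we adapt the \emph{hidden derivative} interpolation of Brakensiek, Chen, Putterman, Zhang and Zheng \cite{BCPZZ}, which was invented for decoding Reed--Solomon codes and developed further by Jeronimo \cite{Jer}. Those decoders go on to enumerate the solutions of the equation, following Kopparty \cite{Kop}, and the exponent of their running time depends on its order. We instead spend a few more evaluations to lower the order to zero. This needs only linear algebra and gives a fixed exponent.

Section~\ref{s:model} fixes the model. Sections~\ref{s:real} and~\ref{s:complex} treat real and complex polynomials, and Section~\ref{s:summary} records what remains open.

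\section{Computational framework and problem statement}\label{s:model}

Throughout, $n\ge1$. For $\mathbf K\in\{\R,\C\}$, let $\mathbf K_n[x]$ be the space of polynomials over $\mathbf K$ of degree at most $n$. Two polynomials are \emph{equivalent} if they differ by a constant factor of modulus one. A \emph{phaseless evaluation} of $p$ at a node $x\in\mathbf K$ returns $|p(x)|$.

A \emph{solution} of the identification problem for $\mathbf K_n[x]$ is a deterministic procedure that makes phaseless evaluations of an arbitrary unknown $p\in\mathbf K_n[x]$ and outputs the exact coefficients of a polynomial equivalent to $p$. It may be adaptive, that is, each node may depend on the earlier answers.

As in \cite{PS19}, algorithms work with real numbers in the manner of Blum, Shub and Smale \cite{BSS}, and a complex number is a pair of reals. An arithmetic operation, a comparison, a memory access, a square root and an evaluation each count as one step. We do not need the sine function allowed in \cite{PS19}. Unlike that paper, we also charge for computing the nodes. Our bounds in this model are uniform in $p$, and our lower bounds assume nothing about computability.

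Theorems~\ref{t:rational} and~\ref{t:gaussian} use a Turing machine instead. There an evaluation returns the rational number $|p(x)|$ in the real case and $|p(x)|^2$ in the complex case. Polynomial time then means polynomial in $n$ and in the bit size of $p$, which is not known in advance.

\section{Real polynomials}\label{s:real}

Any $n+2$ values of $p$ satisfy one linear relation, so finding their signs is a knapsack problem. We choose the nodes so that the knapsack is superincreasing, in which case the familiar greedy rule solves it.

\begin{theorem}\label{t:real}
The identification problem for $\R_n[x]$ has a solution with $n+2$ evaluations and $O(n^2)$ steps. No solution uses at most $n+1$ evaluations for every $p$.
\end{theorem}

\begin{proof}
Put $x_0=0$ and $\delta_{-1}=1$. For $i=0,\dots,n$, evaluate $y_i=|p(x_i)|$ and set $x_{i+1}=x_i+\delta_i$, where $\delta_i=\delta_{i-1}/2$ if $y_i=0$, and otherwise
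\[
\delta_i=\min\Bigl\{\frac{\delta_{i-1}}2,\ \frac{y_i}{1+\sum_{j<i}y_j\delta_j^{-n-1}}\Bigr\}.
\]
Finally evaluate $y_{n+1}=|p(x_{n+1})|$. Replacing $p$ by $-p$ if necessary, we may assume that $p(x_{n+1})=y_{n+1}$.

Let $\omega(x)=\prod_{i=0}^{n+1}(x-x_i)$ and $t_i=p(x_i)/\omega'(x_i)$. We know $t_{n+1}$ and all the $|t_i|$. The coefficient of $x^{n+1}$ in Lagrange's formula gives $t_0+\dots+t_{n+1}=0$.

For $i\le n$, the distances from $x_i$ to the other nodes lie in $[\delta_i,1]$, and one of them equals $\delta_i$. Hence $y_i/\delta_i\le|t_i|\le y_i\delta_i^{-n-1}$. By the choice of $\delta_i$, either $t_i=0$ or $|t_i|>\sum_{j<i}|t_j|$. So a nonzero $t_i$ has the same sign as $s_i=t_0+\dots+t_i$. Starting from $s_n=-t_{n+1}$, we find $t_i$ and $s_{i-1}=s_i-t_i$ for $i=n,\dots,0$. Ordinary interpolation then gives $p$. All of this takes $O(n^2)$ steps.

For the lower bound, suppose that a solution uses at most $n+1$ nodes when $p=1$. Extend them to $n+1$ distinct points. The polynomial in $\R_n[x]$ equal to $-1$ at one of these points and to $1$ at the others gives the same answers, and it is not equivalent to $1$.
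\end{proof}

These nodes may have very long binary expansions, so a Turing machine calls for a different choice. In \cite{PS26}, one adaptive integer node is used to make the answer unique. By Kronecker substitution, a large enough node also makes it easy to read off.

\begin{theorem}\label{t:rational}
A Turing machine can recover every $p\in\Q_n[x]$ up to sign, in polynomial time, from $n+2$ evaluations of which only the last is adaptive.
\end{theorem}

\begin{proof}
Let $q$ be the least common denominator of the numbers $y_i=|p(i)|$, $0\le i\le n$. By Lagrange's formula, $g=n!\,q\,p$ has integer coefficients of modulus at most $H=1+2^n(n+1)!\,q\sum_i y_i$. Evaluate at $b=2H+1$. The integer $n!\,q\,|p(b)|=\pm g(b)$ has a unique expansion in base $b$ with digits in $\{-H,\dots,H\}$. These digits are the coefficients of $\pm g$. All numbers involved have polynomial length.
\end{proof}

\section{Complex polynomials}\label{s:complex}

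We begin with the lower bound. It is stated in \cite[Corollary~4.1]{PS19}, with an argument that treats the nodes as fixed; see also \cite{Xu} for arbitrary fixed functionals. We give a proof that covers adaptive nodes.

\begin{theorem}\label{t:lower}
No solution of the identification problem for $\C_n[x]$ uses at most $2n+1$ evaluations for every $p$.
\end{theorem}

\begin{proof}
Omitting repeated nodes and adding unused ones, we may assume that the solution always uses exactly $2n+1$ distinct nodes. Answer $1$ at the first $n+1$ nodes $x_0,\dots,x_n$. The polynomials that give these answers and satisfy $p(x_0)=1$ are pairwise inequivalent, and they form an $n$-dimensional torus.

We maintain a nonempty compact connected submanifold of this torus, without boundary, all of whose members give the answers returned so far. For a new node $z$, the function $p\mapsto|p(z)|^2$ is smooth on it. If the function is constant, keep the manifold. Otherwise its range is a nondegenerate interval, which contains a regular value by Sard's theorem. Answer with the square root of that value, and pass to a component of the level set.

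Each step lowers the dimension by at most one. After $2n$ evaluations in total the dimension is still positive, so the manifold contains an embedded circle. The last evaluation is a continuous real function on this circle and cannot be injective. Thus two inequivalent polynomials give the same answers.
\end{proof}

For the upper bounds, put $\zeta=(3+4\ii)/5$. It has modulus one, and it is not a root of unity because $\zeta+\bar\zeta=6/5$ is not an algebraic integer. Let $p^*$ be obtained from $p$ by conjugating its coefficients, and define
\[
P(x)=p(x)p^*(x),\qquad Q(x)=p(\zeta x)p^*(\bar\zeta x),\qquad W(x)=P(\zeta x)P(\bar\zeta x).
\]
For real $x$ these equal $|p(x)|^2$, $|p(\zeta x)|^2$ and $|P(\zeta x)|^2$, so all three have real coefficients. Evaluations at $0,1,\dots,2n$ determine $P$, and hence $W$. The uniqueness in the next lemma is Jaming's principle for two lines \cite{Jam}, also used in \cite{BH}.

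\begin{lemma}\label{l:lines}
Let $0\ne p\in\C_n[x]$. Then $W\neq0$, $\deg W\le4n$, and $Q$ divides $W$. From $P$ and $Q$ one can compute a polynomial equivalent to $p$ in $O(n^3)$ steps.
\end{lemma}

\begin{proof}
The first assertions follow from $W(x)=Q(x)\,p^*(\zeta x)\,p(\bar\zeta x)$. Consider the following linear system for the coefficients of $f\in\C_n[x]$:
\begin{equation}\label{e:linear}
Q(x)f(\bar\zeta x)=P(\bar\zeta x)f(\zeta x).
\end{equation}
Dividing by $p(\zeta x)p(\bar\zeta x)p^*(\bar\zeta x)$ turns it into $(f/p)(\bar\zeta x)=(f/p)(\zeta x)$. A rational function invariant under a rotation of infinite order is constant. So the solutions are exactly the scalar multiples of $p$. Compute the monic one, and multiply it by the square root of the leading coefficient of $P$.
\end{proof}

For coefficients in $\Q(\ii)$, one evaluation beyond those that give $P$ is now enough.

\begin{theorem}\label{t:gaussian}
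A Turing machine can identify every $p\in\Q(\ii)_n[x]$ up to a phase, in polynomial time, from $2n+2$ evaluations of which only the last is adaptive. For $p=ap_1\neq0$ with $p_1$ monic, its output is the pair $(|a|^2,p_1)$.
\end{theorem}

\begin{proof}
Compute $P$, and stop if $P=0$. Otherwise $P$ gives $|a|^2$ and $P_1=p_1p_1^*$. Let $q$ be the least common denominator of the coefficients of $P_1$. By Gauss's lemma, $qp_1\in\Z[\ii][x]$. Hence $\Gamma(s,t)=|qp_1(s+\ii t)|^2$, for real $s$ and $t$, is a polynomial with integer coefficients and degree at most $2n$.

Let $R$ be Cauchy's bound for the roots of $P_1$, rounded up to an integer. Writing $\Gamma$ as a product of linear factors shows that its coefficients have modulus at most $H=q^2(R+2)^{2n}$. Put $b=2H+1$ and evaluate at $b+\ii b^{2n+1}$. This gives the integer $\Gamma(b,b^{2n+1})$. Its digits in base $b$, taken in $\{-H,\dots,H\}$, are the coefficients of $\Gamma$. Now $Q(x)=|a|^2q^{-2}\Gamma(3x/5,4x/5)$ is known, and we solve \eqref{e:linear} over $\Q(\ii)$. All numbers involved have polynomial length.
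\end{proof}

\begin{remark}\label{r:info}
As information, $2n+2$ evaluations suffice for all of $\C_n[x]$. Indeed, $p$ divides $P$, so $P$ leaves finitely many inequivalent candidates. Their moduli are pairwise different at any point outside a finite union of real algebraic curves. However, there can be $2^n$ candidates, as the polynomials $\prod_{j=1}^n(x-j\pm\ii)$ show. Moreover, arbitrary complex coefficients cannot be read from digits, and the roots of $P$ cannot in general be computed in our model.
\end{remark}

We therefore turn to a general interpolation problem. Until the end of the proof of Theorem~\ref{t:divisor}, $D\ge2$ is an integer and $Q\in\R_D[x]$ is any unknown polynomial whose values we may request. For $F\in\R[x,X_0,\dots,X_r]$ write
\[
F[Q]=F(x,Q,Q',\dots,Q^{(r)})\in\R[x].
\]
For an integer $B\geq1$, call $F$ an \emph{$(r,B)$-equation for $Q$} if $F\ne0$, $F[Q]=0$, the total degree of $F$ in $X_0,\dots,X_r$ is at most $B$, and its degree in $x$ is at most $BD$.

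The next lemma produces such an equation for a divisor. The substitution \eqref{e:root} and the use of weighted monomials come from \cite{BCPZZ,Jer}. We apply them to a multiple of $Q'/Q$, whose values at the roots of $W$ are restricted by divisibility. A second substitution brings in the requested values of $Q$ itself.

\begin{lemma}\label{l:first}
For every integer $k\ge1$ there are $r,B\geq1$ with the following property. Given $0\ne W\in\R_D[x]$, and given that $Q$ divides $W$, one can compute an $(r,B)$-equation for $Q$ from $\lceil D/k\rceil$ values of $Q$ at integers, in $O_k(D^3)$ steps.
\end{lemma}

\begin{proof}
\emph{Parameters.} Put $\eta=1/(4k)$. For an integer $d\geq 1$ and $\alpha\in\Z_{\ge0}^d$, let
\[
|\alpha|=\sum_{j=1}^d\alpha_j,\qquad \|\alpha\|=\sum_{j=1}^d j\alpha_j,\qquad
w=\frac{(1+\eta/2)\,d}{1+\frac12+\dots+\frac1d}.
\]
For a positive multiple $\mu$ of $d+1$, let
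\[
\mathcal A=\{\alpha:\|\alpha\|\le w\mu,\ |\alpha|\le(1+\eta)\mu\},\qquad
\mathcal A^+=\{\alpha:\|\alpha\|\le(w+1)\mu\}.
\]
We claim that $d$ and $\mu$ can be chosen, depending only on $k$, so that
\begin{equation}\label{e:count}
d\,\eta^3\,\#\mathcal A>6\,\#\mathcal A^+.
\end{equation}
Let $t$ be uniformly distributed on the simplex $\{t\in\R_{\ge0}^d:\sum jt_j\le w\}$. The mean of $t_j$ is $w/(j(d+1))$, so the mean of $\sum t_j$ is less than $1+\eta/2$. By Markov's inequality, $\sum t_j\le1+\eta$ with probability at least $\eta/4$. Comparing lattice point counts with volumes gives
\[
\lim_{\mu\to\infty}\frac{\#\mathcal A}{\#\mathcal A^+}
\ge\frac\eta4\Bigl(1+\frac1w\Bigr)^{-d}
\ge\frac\eta4\exp(-d/w)
\ge\frac\eta4\,(3d)^{-1/(1+\eta/2)}.
\]
The product of $d$ and the last expression tends to infinity with $d$. This proves the claim, and a pair satisfying \eqref{e:count} can be found by search.

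\emph{The logarithmic derivative.} For $e\ge1$, let $W_e$ be the monic squarefree polynomial whose roots are the complex roots of $W$ of multiplicity at least $e$. These polynomials are real, and repeated greatest common divisors give them in $O(D^3)$ steps. Put $M=W_0=W_1$ and $s=\deg M$. Then $\sum_{e\ge0}\deg W_e\le2D$.

Since $Q$ divides $W$, the function $A=MQ'/Q$ is a polynomial of degree at most $s$. If a root $\rho$ of $M$ has multiplicity $e\ge0$ in $Q$, then
\begin{equation}\label{e:residue}
W_e(\rho)=0\qquad\text{and}\qquad A(\rho)=eM'(\rho).
\end{equation}
Choose as nodes the first $m=\lceil D/k\rceil$ positive integers $a$ with $M(a)\ne0$, and request the values $Q(a)$.

\emph{The linear system.} We seek a nonzero $G\in\R[x,Z,Y_0,\dots,Y_d]$ in the span of the monomials
\begin{equation}\label{e:monomials}
x^iZ^bY_0^cY^\alpha,\qquad i<\eta\mu D,\quad b,c\le\eta\mu,\quad\alpha\in\mathcal A,
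\end{equation}
where $Y^\alpha=Y_1^{\alpha_1}\cdots Y_d^{\alpha_d}$. There are at least $\eta^3\mu^3D\,\#\mathcal A$ of them. Let $u$ and $E$ be new variables. We require $G$ to become divisible by $u^\mu$ after each of the following substitutions.

(a) For every $e\ge0$ and every root $\rho$ of $W_e$, substitute
\begin{equation}\label{e:root}
x=\rho+u,\qquad Y_0=eM'(\rho)-\sum_{j=1}^d\frac{(-u)^j}{j!}Y_j+u^{d+1}E.
\end{equation}

(b) For every node $a$, substitute
\begin{equation}\label{e:node}
x=a+u,\qquad Z=\Phi_a(u,Y_0,\dots,Y_d)+u^{d+1}E,
\end{equation}
where $\Phi_a$ is the part of degree at most $d$ in $u$ of the formal power series
\[
Q(a)\exp\Bigl(\sum_{j=0}^d\frac{Y_j}{j!}\int_0^u\frac{(v-u)^j}{M(a+v)}\,dv\Bigr).
\]

The $j$th integral is divisible by $u^{j+1}$. Consequently, every monomial $u^lE^fY_0^cY^\alpha$ on the right-hand sides of \eqref{e:root} and \eqref{e:node} satisfies
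\[
(d+1)f\le l,\qquad c\le l,\qquad\|\alpha\|\le l.
\]
These inequalities are preserved under products. Now consider a monomial that survives modulo $u^\mu$ after a substitution into \eqref{e:monomials}. Its exponent of $u$ is less than $\mu$, and its exponent of $E$ is less than $\mu/(d+1)$. Its exponent vector in $Y_1,\dots,Y_d$ lies in $\mathcal A^+$. The only other variable is $Z$ in case (a) and $Y_0$ in case (b), and its exponent is less than $2\mu$. So at most $2\mu^3\#\mathcal A^+/d$ coefficients have to vanish in each substitution.

The roots $\rho$ need not be computed. For each $e$, treat $\rho$ as an indeterminate and require each of these coefficients to be zero in $\R[\rho]/(W_e)$. As $W_e$ is squarefree, this is equivalent to (a). It amounts to $\deg W_e$ real linear conditions per coefficient. The total number of homogeneous real conditions is therefore at most
\[
(2D+m)\,\frac{2\mu^3\#\mathcal A^+}{d}\le\frac{6D\mu^3\#\mathcal A^+}{d}.
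\]
By \eqref{e:count}, a nonzero solution $G$ exists. The system has $O_k(D)$ rows and columns. Each column is formed in $O_k(D^2)$ steps, using $O_k(1)$ operations in each ring $\R[\rho]/(W_e)$ and at each node. Thus $G$ is found in $O_k(D^3)$ steps.

\emph{Vanishing.} Let $g=G(x,Q,A,A',\dots,A^{(d)})$. By \eqref{e:monomials},
\[
\deg g<2\eta\mu D+(1+2\eta)\mu s\le\mu s+4\eta\mu D\le\mu(s+m).
\]
Let $\rho$ be a root of $M$, of multiplicity $e$ in $Q$. Taylor's formula gives
\[
A(\rho)=\sum_{j\ge0}\frac{(-u)^j}{j!}A^{(j)}(\rho+u).
\]
By \eqref{e:residue}, the polynomials $Y_j=A^{(j)}(\rho+u)$ therefore satisfy \eqref{e:root} for some $E\in\C[u]$. Hence $g$ vanishes to order at least $\mu$ at $\rho$.

At a node $a$ we have the formal identities
\begin{align*}
Q(a+u)&=Q(a)\exp\int_0^u\frac{A(a+v)}{M(a+v)}\,dv,\\
A(a+v)&=\sum_{j\ge0}\frac{(v-u)^j}{j!}A^{(j)}(a+u).
\end{align*}
The terms with $j>d$ do not affect the integral modulo $u^{d+1}$. So $Z=Q(a+u)$ and $Y_j=A^{(j)}(a+u)$ satisfy \eqref{e:node} for some $E\in\R[u]$, and $g$ vanishes to order at least $\mu$ at $a$. We have found $\mu(s+m)$ zeros counted with multiplicity, and so $g=0$.

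\emph{An equation in $Q$ alone.} Differentiating $A=MQ'/Q$ gives $A^{(j)}=T_j[Q]/Q^{j+1}$. Here $T_j$ is computed from $M$, is homogeneous of degree $j+1$ in $X_0,\dots,X_{j+1}$, and has degree at most $D$ in $x$. By induction on $j$,
\[
T_j/X_0^{j+1}-MX_{j+1}/X_0\in\R(x,X_0,\dots,X_j).
\]
Hence $x,X_0,T_0/X_0,\dots,T_d/X_0^{d+1}$ are algebraically independent over $\R$. The degree of $G$ in $Y_0,\dots,Y_d$ is at most $2\mu$. It follows that
\[
F=X_0^{2(d+1)\mu}\,G\bigl(x,X_0,T_0/X_0,\dots,T_d/X_0^{d+1}\bigr)
\]
is a nonzero polynomial with $F[Q]=0$. Its degree is at most $(2d+3)\mu$ in the $X_j$ and at most $3\mu D$ in $x$. Take $r=d+1$ and $B=(2d+3)\mu$.
\end{proof}

Once an equation of order $r$ is known, it expresses the higher derivatives of $Q$ through those of order at most $r$. This makes vanishing conditions so cheap that an equation of lower order can be interpolated. Divisibility plays no role in this step.

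\begin{lemma}\label{l:lower}
For all integers $r,B,k\ge1$ there is $B'$ with the following property. From an $(r,B)$-equation for $Q$ and $\lceil D/k\rceil$ values of $Q$ at suitably chosen integers, one can compute an $(r-1,B')$-equation for $Q$. This takes $O_{r,B,k}(D^3)$ steps, including the choice of the nodes.
\end{lemma}

\begin{proof}
In this proof, implied constants depend only on $r,B,k$. For an integer $L\ge1$ put
\[
\mu=2kL,\qquad\lambda=\binom{L+r}{r},\qquad\kappa=B\mu\,(6B^2\mu+1)^{r-1}.
\]
We have $L\lambda\ge L^{r+1}/r!$ and $\kappa=O(L^r)$. Fix the least $L$ with $L\lambda>\kappa$, and put $m=\lceil D/k\rceil$.

Let $F$ be the given equation, $b$ its degree in $X_r$, and $I$ the coefficient of $X_r^b$ in $F$. Put $H_j=\partial^jF/\partial X_r^j$. Then $H_0[Q]=0$ and $H_b=b!\,I$. So either $I[Q]=0$, or some $j<b$ satisfies
\begin{equation}\label{e:branch}
I[Q]\ne0,\qquad H_j[Q]=0,\qquad H_{j+1}[Q]\ne0.
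\end{equation}
For each $j<b$ we shall construct a nonzero $G_j\in\R[x,X_0,\dots,X_{r-1}]$, of degree less than $LD$ in $x$ and at most $L$ in the other variables, such that \eqref{e:branch} implies $G_j[Q]=0$. Then $I\prod_{j<b}G_j$ is the required equation, with $B'=B(L+1)$. We do not need to know which case holds.

Fix $j$, and write $H=H_j$ and $S=H_{j+1}$. The constructions below do not depend on \eqref{e:branch}. We assume it only when asserting identities that involve $Q$.

\emph{Eliminating higher derivatives.} Define derivations of $\R[x,X_0,\dots,X_r]$ by
\[
\theta=\frac\partial{\partial x}+\sum_{l<r}X_{l+1}\frac\partial{\partial X_l},\qquad
\delta=S\theta-(\theta H)\frac\partial{\partial X_r}.
\]
Differentiating $H[Q]=0$ gives $(\theta H)[Q]=-S[Q]\,Q^{(r+1)}$. Hence $(\delta U)[Q]=S[Q]\,(U[Q])'$ for every $U$.

Let $X^\beta$ run over the $\lambda$ monomials in $X_0,\dots,X_{r-1}$ of degree at most $L$. Put
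\[
U_{\beta,0}=X^\beta,\qquad U_{\beta,i+1}=S\,\delta U_{\beta,i}-2i\,U_{\beta,i}\,\delta S.
\]
By induction, $(X^\beta[Q])^{(i)}=U_{\beta,i}[Q]/S[Q]^{2i}$, and $U_{\beta,i}$ has degree at most $L+2Bi$ in $X_0,\dots,X_r$. So the polynomial
\[
\sum_{i<\mu}\frac{u^i}{i!}\,S^{2\mu-2i}\,U_{\beta,i}
\]
has degree at most $h=3B\mu$ in these variables.

Multiply it by $I^h$, and let $V_\beta$ be the remainder on division by $H$ with respect to $X_r$. The leading coefficient of $H$ is a nonzero constant multiple of $I$, so this is a pseudo-division in at most $h$ stages. Each stage uses one factor $I$ and raises the total degree in $X_0,\dots,X_r$ by at most $B$. Thus $V_\beta$ is a polynomial. Its degree is less than $B$ in $X_r$, at most $h(B+1)\le6B^2\mu$ in $X_0,\dots,X_r$, and $O(D)$ in $x$. By Taylor's formula,
\begin{equation}\label{e:taylor}
(I^hS^{2\mu})[Q](x)\cdot X^\beta[Q](x+u)\equiv V_\beta\bigl(x,u,Q(x),\dots,Q^{(r)}(x)\bigr)\pmod{u^\mu}.
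\end{equation}

\emph{Local relations.} Let $\mathcal O=\R(x)[X_0]$, a Euclidean domain. Consider the $\mathcal O$-linear map on $\mathcal O^{\mu\lambda}$ given by
\[
(c_{i\beta})_{i<\mu,\ \beta}\longmapsto\sum_{i,\beta}c_{i\beta}\,u^iV_\beta\bmod u^\mu.
\]
By the degree bounds, its image lies in a free module spanned by $\kappa$ monomials in $u,X_1,\dots,X_r$. Bring its matrix to column echelon form by Euclid's algorithm, using only swaps of columns and additions of a multiple of one column to another. This yields a square matrix $C$ over $\mathcal O$, with $\det C=\pm1$, whose last $\mu\lambda-\kappa$ columns lie in the kernel.

The size of the initial matrix and its degrees in $X_0$ are $O(1)$, so this takes $O(1)$ operations in the field $\R(x)$. Each such operation at most doubles the largest degree of a numerator or denominator. All these degrees therefore remain $O(D)$. Call $a\in\R$ \emph{good} if no denominator in $C$ vanishes at $x=a$. Only $O(D)$ points are not good.

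Let $(c_{i\beta})$ be one of the kernel columns. Substitute $X_l=Q^{(l)}(x)$ in the kernel relation, use \eqref{e:taylor}, and cancel the nonzero polynomial $(I^hS^{2\mu})[Q]$. In $\R(x)[u]$ we obtain
\begin{equation}\label{e:local}
\sum_{i,\beta}c_{i\beta}(x,Q(x))\,u^i\,X^\beta[Q](x+u)\equiv0\pmod{u^\mu}.
\end{equation}
We may set $x=a$ here for every good $a$, even if the cancelled polynomial vanishes at $a$.

For a good $a$, let $K_a$ be the real span of the polynomials $\sum c_{i\beta}(a,Q(a))\,u^iX^\beta$ coming from the kernel columns. Since $\det C(a,Q(a))=\pm1$, these polynomials are linearly independent, whatever the value $Q(a)$ is. So $K_a$ has codimension $\kappa$ in the span of the $u^iX^\beta$ with $i<\mu$.

\emph{Interpolation.} Request $Q(a)$ at the first $m$ positive integers that are good for all $j<b$. Seek $G_j$ in the span of the monomials $x^iX^\beta$ with $i<LD$, subject to
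\[
\bigl(G_j(a+u,X_0,\dots,X_{r-1})\bmod u^\mu\bigr)\in K_a
\]
at each of these nodes. There are $DL\lambda$ unknowns and $m\kappa\le D\kappa<DL\lambda$ homogeneous conditions. A nonzero solution therefore exists and is found in $O(D^3)$ steps. By \eqref{e:local}, the polynomial $G_j[Q]$ vanishes to order at least $\mu$ at each node. Its degree is less than $2LD\le\mu m$, so $G_j[Q]=0$.
\end{proof}

\begin{theorem}\label{t:divisor}
There is a deterministic algorithm that, given $D$ and $0\ne W\in\R_D[x]$, computes any unknown divisor $Q\in\R[x]$ of $W$ from $o(D)$ values of $Q$ at integers, in $O(D^3\log^2D)$ steps. It uses only field operations and comparisons, and both bounds are uniform in $W$ and $Q$.
\end{theorem}

\begin{proof}
We first describe a procedure $\mathcal P_k$ for each $k\ge1$. Apply Lemma~\ref{l:first} with parameter $2k$, obtaining an equation of some order $r=r(k)$. Then apply Lemma~\ref{l:lower} $r$ times, with parameter $2kr$. The result is a nonzero $F\in\R[x,X_0]$ with $F(x,Q)=0$, of degree $O_k(1)$ in $X_0$ and $O_k(D)$ in $x$.

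Write $\partial=\partial/\partial X_0$. By Euclid's algorithm in $\R(x)[X_0]$, replace $F$ by its squarefree part with denominators cleared, and find $U,V$ with $UF+V\partial F=1$. We still have $F(x,Q)=0$. As before, all degrees in $x$ remain $O_k(D)$. Request $q_0=Q(a)$ at the first positive integer $a$ at which no denominator of $U$ or $V$ vanishes. Then $\partial F(a,q_0)\ne0$.

Write $Q(a+u)=\sum_jq_ju^j$, and let $[u^j]$ extract the coefficient of $u^j$. For $j\ge1$, the identity $F(a+u,Q(a+u))=0$ gives
\[
q_j\,\partial F(a,q_0)=-[u^j]\,F\Bigl(a+u,\sum_{l<j}q_lu^l\Bigr).
\]
This determines $q_1,\dots,q_D$ in turn, each in $O_k(D^2)$ steps.

Thus $\mathcal P_k$ always returns $Q$. It uses at most $D/k+r(k)+2$ values and at most $C_kD^3$ steps, where $C_k$ depends only on $k$. All its parameters are found by terminating searches, so $\mathcal P_k$ is a single program with $k$ as an input.

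It remains to choose $k$. Let $J=\lceil\log_2D\rceil$, and run $\mathcal P_k$ for $k=2^J,2^{J-1},\dots,1$ in this order. Interrupt a run when it is about to exceed $2D/k$ values or $JD^3$ steps. Stop at the first run that finishes. If none does, interpolate $Q$ from $D+1$ values. The output is correct, and the total number of steps is $O(J^2D^3)$.

Fix a power of two $k$. For all $D$ above a threshold depending only on $k$, the procedure $\mathcal P_k$ is on the list and finishes if it is reached. The total number of values is then at most
\[
\frac{2D}k\Bigl(1+\frac12+\frac14+\cdots\Bigr)=\frac{4D}k.
\]
Since $k$ is arbitrarily large, this number is $o(D)$.
\end{proof}

We can now return to phaseless evaluations and prove the main result.

\begin{theorem}\label{t:main}
The identification problem for $\C_n[x]$ has a solution that uses $2n+o(n)$ phaseless evaluations and $O(n^3\log^2n)$ steps, uniformly in the unknown polynomial. The number of evaluations is optimal up to the term $o(n)$.
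\end{theorem}

\begin{proof}
Evaluate $|p|$ at $0,1,\dots,2n$ and interpolate $P$. If $P=0$, output $0$. Otherwise form $W(x)=P(\zeta x)P(\bar\zeta x)$. By Lemma~\ref{l:lines}, the real polynomial $Q(x)=p(\zeta x)p^*(\bar\zeta x)$ divides $W$. For an integer $a$, the value $Q(a)=|p(\zeta a)|^2$ costs one phaseless evaluation. Theorem~\ref{t:divisor} with $D=4n$ therefore gives $Q$ after $o(n)$ further evaluations and $O(n^3\log^2n)$ steps. Lemma~\ref{l:lines} then gives $p$ up to a phase. Optimality follows from Theorem~\ref{t:lower}.
\end{proof}

\section{Summary and further work}\label{s:summary}

For real polynomials, requiring polynomial time costs no additional evaluations: $n+2$ are necessary and sufficient. For complex polynomials, the information-theoretic minimum is $2n+2$ (Theorem~\ref{t:lower} and Remark~\ref{r:info}), and polynomial time costs at most $o(n)$ more. The saving over $4n$ cannot be had with fixed nodes, apart from a logarithmic term.

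We have not determined the exact complex threshold. In particular, we do not know whether $2n+2$ evaluations permit exact recovery in polynomial time for arbitrary complex coefficients, as they do for coefficients in $\Q(\ii)$. The constants in Lemmas~\ref{l:first} and~\ref{l:lower} grow very quickly with $k$, so Theorem~\ref{t:main} is an asymptotic result rather than a practical method. A good explicit bound for its lower-order term, and the effect of noise on these counts, are natural next questions.

\end{document}
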